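# Minimum dissimilarity estimators of a spherical normal mean have minimax bias in every dimension

Claude

*Autonomous unpublished manuscript*

The mean of a $d$-variate normal law with identity covariance is estimated by minimizing the ordinary Monge–Gini–Kantorovich (1-Wasserstein) distance with Euclidean cost. We prove that, for every $d$ and every proportion $\varepsilon<1/2$ of gross errors with finite expectation, the maximum asymptotic bias of this estimator is exactly $\Phi^{-1}\big(1/(2(1-\varepsilon))\big)$. This is the maximum bias of the univariate median, and no estimator has a smaller one. The proof decomposes the fitted law along transport rays and reduces the problem to an inequality for truncated normal laws.

*Key words and phrases:* gross errors, minimax bias, minimum dissimilarity estimator, Monge–Gini–Kantorovich metric, needle decomposition, robustness.

**1. Introduction.** Consider the model $P_\theta=N(\theta,I_d)$, $\theta\in\mathbf R^d$, and suppose that a proportion $\varepsilon$ of the observations comes from an unknown law. Huber [10] proved that, for $d=1$, the median minimizes the maximum asymptotic bias, whose value is then

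$$b(\varepsilon):=\Phi^{-1}\Big(\frac1{2(1-\varepsilon)}\Big).$$

Here and below $\Phi$ and $\varphi$ are the standard normal distribution function and density.

Bassetti and Regazzini [4] studied the *minimum dissimilarity estimator* (MDE), which minimizes the 1-Wasserstein distance between the data and the model. On the line, under monotonicity conditions that include the normal case, they showed that its influence function is dominated by that of the median. Their argument concerns an infinitesimal point mass and rests on quantile functions. It leaves open how the MDE responds to a fixed amount of arbitrary contamination, and whether its robustness survives when $d\ge2$, where the estimator is equally well defined [3], [5].

Later work gives reasons to expect a poor answer. The sensitivity of the distance to outliers has led to several modifications of it [2], [12], [13], and Wu, Ding, Huang and Yu [16] report that the Wasserstein GAN may miss the minimax rate for a contaminated normal mean. Moreover, the bound $b(\varepsilon)$ is hard to reach. The maximum bias of Tukey's median is $\Phi^{-1}\big((1+\varepsilon)/(2(1-\varepsilon))\big)$ for $d\ge2$ and $\varepsilon<1/3$ [6], which is about $2b(\varepsilon)$ for small $\varepsilon$. That of the projection median is also about $2b(\varepsilon)$ [1]. (Neither of these uses knowledge of the covariance.) The general theory of minimum variation distance estimators gives optimality up to a factor [7], [9], and locally linear estimators cannot be bias minimax in higher dimensions [9].

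We show that the unmodified MDE attains $b(\varepsilon)$ exactly, for all $d$ and all $\varepsilon<1/2$. We know of no earlier determination of its maximum bias for $d\ge2$.

Section 2 gives the definitions and the results. Section 3 deduces the results from an inequality on the line, by means of Klartag's needle decomposition [11]. Section 4 reduces that inequality to the case of truncated normal laws, which is settled in Section 5. One step there uses a finite table of values computed from $\varphi$ and $\Phi$.

**2. Main definitions and results.** For laws $P,Q$ on $\mathbf R^d$ with finite expectation, put

$$G(P,Q):=\min\mathbf E|\tilde y-\tilde x|=\max_u\int u\,d(Q-P),$$

where $\tilde x\sim P$, $\tilde y\sim Q$, the norm is Euclidean, and $u$ ranges over the 1-Lipschitz functions; see [15]. A maximizer $u$ is called a *potential* for $(P,Q)$. A coupling and a 1-Lipschitz $u$ are both optimal if and only if $u(\tilde y)-u(\tilde x)=|\tilde y-\tilde x|$ almost surely.

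An MDE at $Q$ is any minimizer of the continuous, coercive function $\theta\mapsto G(P_\theta,Q)$. Our assumption is the following.

$(H_0)$ $Q=(1-\varepsilon)P_{\theta_0}+\varepsilon H$, where $0\le\varepsilon<1/2$ and $H$ is any law with finite expectation.

The *maximum bias* of a functional $\hat\theta$ at level $\varepsilon$ is the supremum of $|\hat\theta(Q)-\theta_0|$ over $\theta_0$ and $H$. It is at least $b(\varepsilon)$, by the classical two-point argument [9], [10]. Indeed, if $|\theta_0-\theta_1|=2b(\varepsilon)$, the pointwise maximum of the two normal densities has integral $1/(1-\varepsilon)$. After normalization it satisfies $(H_0)$ with either centre.

**Theorem 2.1.** *Let $d\ge1$ and assume $(H_0)$. For every unit vector $e$, the function $m\mapsto G(P_{\theta_0+me},Q)$ is strictly increasing on $[b(\varepsilon),+\infty)$. Hence every local minimizer $\hat\theta$ of $\theta\mapsto G(P_\theta,Q)$ satisfies*

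$$|\hat\theta-\theta_0|\le b(\varepsilon).$$

*In particular, the maximum bias of the MDE equals $b(\varepsilon)$ and is the least possible.*

Thus a single estimator without tuning constants is minimax at all levels, and its breakdown point is $1/2$. The bound extends to large samples with outliers chosen after inspection of the data.

**Corollary 2.2.** *Fix $d$ and $\varepsilon<1/2$, and let $\tilde x_1,\tilde x_2,\dots$ be independent with law $P_{\theta_0}$. Adjoin arbitrary points to $\tilde x_1,\dots,\tilde x_n$, forming a proportion at most $\varepsilon$ of the enlarged sample, and let $\hat\theta_n$ be an MDE at its empirical law. Almost surely, for all such choices, $\limsup_n|\hat\theta_n-\theta_0|\le b(\varepsilon)$.*

No rate in $n$ is asserted. The results do show that any loss of optimality of the exact MDE in high dimension comes from finite samples, since its asymptotic bias is optimal.

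**3. Reduction to an inequality on the line.** Put $a=\sqrt{2/\pi}$, $\lambda=\varphi/\Phi$ and $\rho(x)=x+\lambda(x)$. Then $\rho(x)$ is the mean of $N(x,1)$ conditioned to be positive. The function $\psi:=-\lambda'=\lambda\rho$ is decreasing, with values in $(0,1)$ [14]. For fixed $m>0$ define

$$p=\rho(m),\quad \alpha=\frac{a-\lambda(m)}m,\quad\beta=1-\alpha,\quad\kappa=\frac\beta\alpha,\quad \ell(x)=\frac{e^{mx-m^2/2}}{2\Phi(m)}=e^{m(x-s_0)}.$$

Then $0<\alpha<1$, $p>\max(m,a)$ and $s_0=m^{-1}\int_0^m\rho<p$.

Take a line whose unit direction has first coordinate $c\in(0,1]$, and set $\delta=1-c$. For $s>0$ and $w\ge-p$, let $x$ and $x^\circ$ be its points with first coordinates $p+s$ and $t_w:=\delta p-cw$, respectively. Let $x^*$ be the mirror image of $x$ in the hyperplane $\{x_1=p/2\}$, and put

$$K_w(s):=|x^*-x^\circ|-|x-x^\circ|+p.$$

By the triangle inequality, $K_w(s)$ is nonincreasing and 2-Lipschitz in $w$, it is $(2/c)$-Lipschitz in $s$, and $K_w\le\max(p,2t_w)$.

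With $z=s/c$ one has $|x-x^\circ|=z+p+w$ and $|x^*-x^\circ|^2-|x-x^\circ|^2=(2t_w-p)(2s+p)$. Therefore

$$K_w(s)=\sqrt{z^2+2L_wz+N_w}-z-w,\tag{1}$$

where $L_w=(1-2c^2)w+\delta(1+2c)p$ and $N_w=w^2+2\delta p(p+w)$. Finally, set

$$q(s)=\frac{1-e^{-ps-p^2/2}}s,\qquad \Gamma_w(s)=K_w(s)-\delta q(s)+2\kappa\Big(s-\frac1s\Big).$$

The function $q$ is positive and decreasing.

**Proposition 3.1.** *Let $h\ge0$ be integrable and vanish on $(-\infty,t]$ for some real $t$. Assume that $h(x)e^{x^2/(2c^2)}$ is log-concave, that $\int(\ell-1)h<0$ and that $\int_p^\infty h>0$. Define $w$ by $t_w=t$. Then*

$$\int_0^\infty\Gamma_w(s)\,se^{ps}h(p+s)\,ds<0.$$

The hypotheses force $t<s_0$, so $w>-p$. This proposition is proved in Sections 4 and 5.

We also need the following case of [11, Theorems 1.4, 1.5 and Lemma 2.4].

*Let $d\ge2$, $\int(1+|x|)|f|\,dP_0<\infty$ and $\int f\,dP_0=0$. Let $u$ maximize $\int uf\,dP_0$ among 1-Lipschitz functions. Then $f=0$ almost everywhere outside a set $S$ that is a disjoint union of open, possibly unbounded, segments $I$. On each $I$ the function $u$ is differentiable and $\nabla u$ is a constant unit vector parallel to $I$. Moreover $P_0|_S=\int\mu_I\,\nu(dI)$, where, for $\nu$-almost every $I$, the measure $\mu_I$ has a density $e^{-\Psi}$ with respect to arc length on $I$, with $\Psi''\ge1$, and $\int f\,d\mu_I=0$.*

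*Proof of Theorem 2.1.* Adding an independent standard normal coordinate to all laws does not change $G$, so we may assume $d\ge2$. Fix $m>b(\varepsilon)$. After an isometry, the fitted law is $P_0$ and the true mean is $me_1$. Thus

$$dQ\ge k\,\ell(x_1)\,dP_0,\qquad k:=2(1-\varepsilon)\Phi(m)>1.\tag{2}$$

Let $u$ be any potential for $(P_0,Q)$, and let $(\tilde x,\tilde y)$ be an optimal coupling. For $x_1=p+s>p$ put

$$\Xi(x)=u(x^*)-u(x)+p-(1-\partial_1u(x))\,q(s)+2\kappa(s-1/s).$$

We prove three claims:

(a) $-\int x_1u\,dP_0\le e^{p^2/2}\int_{\{x_1>p\}}\Xi\,se^{ps}\,dP_0$;

(b) $\partial_1u>0$ almost everywhere on $\{x_1>p\}$;

(c) $\int x_1u\,dP_0>0$.

*Proof of claim (a).* Let $\bar u(x_1)$ be the $P_0$-average of $u$ over the other coordinates. Then

$$-\int x_1u\,dP_0=\int_0^\infty s\varphi(s)\,[\bar u(-s)-\bar u(s)]\,ds.$$

Since $\bar u'\le1$ and $\varphi(s)-\varphi(p+s)=s\varphi(s)q(s)$,

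$$\begin{aligned}\int_0^\infty s\varphi(s)[\bar u(p+s)-\bar u(s)]\,ds&=\int_0^\infty\bar u'(\sigma)\,[\varphi((\sigma-p)_+)-\varphi(\sigma)]\,d\sigma\\&\le\int_0^\infty s\varphi(s)\,[p-(1-\bar u'(p+s))q(s)]\,ds.\end{aligned}$$

Combine these relations with $\int_0^\infty(s^2-1)\varphi(s)\,ds=0$ and $\varphi(s)=e^{ps+p^2/2}\varphi(p+s)$.

*Proof of claim (b).* Let $Z$ be the set of points with $x_1>p$ at which $u$ is differentiable and $\partial_1u\le0$. If $\tilde y\in Z$ and $\tilde x\ne\tilde y$, then $\nabla u(\tilde y)=(\tilde y-\tilde x)/|\tilde y-\tilde x|$, so $\tilde x_1\ge\tilde y_1$. Almost surely $u$ is differentiable at $\tilde x$, necessarily with the same gradient, and so $\tilde x\in Z$. Hence $Q(Z)\le P_0(Z)$. But (2) gives $Q(Z)\ge kP_0(Z)$, so $P_0(Z)=0$.

*Proof of claim (c).* Enlarge the probability space by an event $O$ of probability $\varepsilon$ such that $\tilde y$ has law $P_{me_1}$ conditionally on $O^c$. Put $\tilde y'=\tilde x$ on $O$ and $\tilde y'=\tilde y$ elsewhere. The law $Q'$ of $\tilde y'$ is absolutely continuous and satisfies (2), and $u$ is a potential for $(P_0,Q')$.

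Apply the decomposition to $f=dQ'/dP_0-1\ge k\ell(x_1)-1$. Almost all of $\{x_1>p\}$ lies in $S$, and $\int(\ell(x_1)-1)\,d\mu_I<0$ for almost every $I$.

By (b), almost every $I$ meeting $\{x_1>p\}$ has $c=\partial_1u>0$. The density $h$ of $x_1$ under $\mu_I$ then satisfies the hypotheses of Proposition 3.1 with $t=\inf_Ix_1$. If this infimum is $-\infty$, cut $h$ at a finite $t$ so negative that $\int(\ell-1)h<0$ persists.

For $x\in I$ with $x_1>p$ we have $u(x)=u(x^\circ)+|x-x^\circ|$ and $u(x^*)\le u(x^\circ)+|x^*-x^\circ|$. Hence $\Xi(x)\le\Gamma_w(s)$. By Proposition 3.1, each of these segments makes a strictly negative contribution to the right-hand side of (a). This proves (c).

It follows that $G(P_{\tau e_1},Q)<G(P_0,Q)$ for all small $\tau>0$. Otherwise there are $\tau_n\downarrow0$ and potentials $u_n$ for $(P_{\tau_ne_1},Q)$, with $u_n(0)=0$, such that

$$\int u_n\,d(Q-P_{\tau_ne_1})\ge G(P_0,Q)\ge\int u_n\,d(Q-P_0).$$

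A subsequence of $(u_n)$ converges locally uniformly to a potential $u$ for $(P_0,Q)$. Passing to the limit in $\tau_n^{-1}\int u_n\,d(P_{\tau_ne_1}-P_0)\le0$ contradicts (c).

So, on any interval $[m_1,m_2]$ with $m_1\ge b(\varepsilon)$, the continuous function in the statement attains its minimum only at $m_1$. Theorem 2.1 is proved.

*Proof of Corollary 2.2.* Take $\theta_0=0$. The empirical law $F_n$ of the clean sample satisfies $G(P_0,F_n)\to0$ almost surely, and we work on this event. Write the enlarged empirical law as $Q_n=(1-\varepsilon_n)F_n+\varepsilon_nH_n$. Since $G(P_\theta,Q_n)$ differs from $\int|x-\theta|\,dQ_n$ by at most $\sqrt d$,

$$(1-2\varepsilon)|\hat\theta_n|\le2\sqrt d+2\int|x|\,dF_n,$$

so $(\hat\theta_n)$ is bounded.

Modify an optimal coupling of $P_{\hat\theta_n}$ and $Q_n$ as in claim (c). This gives $Q_n'=(1-\varepsilon_n)F_n+\varepsilon_nH_n'$ with $\varepsilon_nH_n'\le P_{\hat\theta_n}$ and

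$$G(P_{\hat\theta_n},Q_n')+G(Q_n',Q_n)\le G(P_{\hat\theta_n},Q_n).$$

By the triangle inequality, $\hat\theta_n$ is also an MDE at $Q_n'$. The domination of $\varepsilon_nH_n'$ makes $(Q_n')$ relatively compact for $G$. Thus every limit point of $(\hat\theta_n)$ is an MDE at a law satisfying $(H_0)$ with level at most $\varepsilon$, and Theorem 2.1 applies. Corollary 2.2 is proved.

**4. Comparison with truncated normal laws.** From now on the hypotheses of Proposition 3.1 are in force. Let $h_*$ be the density of $t+c\tilde z$, where $\tilde z$ is $N(v,1)$ conditioned to be positive. Since $t<s_0$, we can choose $v$ so that $\int(\ell-1)h_*=0$, that is,

$$t+\frac cm\int_0^m\rho(v+cx)\,dx=s_0.\tag{3}$$

Let $\mathbf E$ denote expectation when $s>0$ has density proportional to $se^{ps}h_*(p+s)$. The next step is an instance of the familiar principle that log-affine factors are extremal among log-concave ones; compare [8].

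**Proposition 4.1.** *Let $\Gamma$ be continuous and strictly increasing on $(0,\infty)$, with $\Gamma(s)=O(s+1/s)$ and $\mathbf E\Gamma\le0$. Then $\int_0^\infty\Gamma(s)se^{ps}h(p+s)\,ds<0$.*

*Proof.* We may assume $\mathbf E\Gamma=0$. Put $U(p+s)=\Gamma(s)se^{ps}$ for $s>0$, and $U=0$ elsewhere. Define

$$V(x)=\int_x^\infty Uh_*,\qquad W(x)=\int_x^\infty(\ell-1)h_*.$$

Then $W(t)=0$ and $W>0$ on $(t,\infty)$, while $V=0$ on $[t,p]$ and $V>0$ on $(p,\infty)$.

The ratio $V/W$ is nondecreasing. Indeed, where $U<0$, the function $V$ increases and $W$ decreases. On the half-line where $U>0$, the ratio of the integrands is proportional to

$$\Gamma(x-p)\,e^{(p-m)x}\,\frac{x-p}{1-1/\ell(x)},$$

which increases because $1-1/\ell$ is concave and positive at $p$.

The function $g=h/h_*$ is log-concave on $(t,\infty)$. Integration by parts gives $\int Uh=\int V\,dg$ and $\int W\,dg=\int(\ell-1)h<0$. So $g$ is not nondecreasing. It therefore has a mode $\bar x\in[t,\infty)$ and tends to zero at infinity. If $\bar x>p$, then

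$$\int V\,dg\le\frac{V(\bar x)}{W(\bar x)}\int W\,dg<0.$$

If $\bar x\le p$, then $g$ is nonincreasing and nonconstant on $(p,\infty)$, and again $\int V\,dg<0$. Proposition 4.1 is proved.

It remains to find such a $\Gamma$ with $\Gamma\ge\Gamma_w$. Set

$$\eta=v-w,\qquad X=\kappa\eta,\qquad\xi=\eta-\delta p,\qquad J=1/\rho(\xi),\qquad M=\xi+J.$$

Under $\mathbf E$, the variable $z=s/c$ has density proportional to $ze^{-z^2/2+\xi z}$. Integration by parts yields

$$\mathbf Ez^{-1}=J,\qquad\mathbf Ez=M,\qquad\mathbf Ez^2=2+\xi M,\tag{4}$$

$$T:=\mathbf E(s-1/s)=c\xi-J(c^{-1}-c)=\xi/c-M(c^{-1}-c).\tag{5}$$

As functions of $\xi$, $J$ decreases and $M$ increases. Both equal $1/a$ at $\xi=0$.

Put $r=-\psi'/\psi=\rho+\lambda-1/\rho$. This positive function is increasing on $[0,\infty)$. Indeed, $r'=1-2\psi+(1-\psi)/\rho^2$ is positive when $\psi\le1/2$. Otherwise $x<0.6$, so $\rho<1.06$ and $r'\ge1-2a^2+(1-a^2)/1.06^2>0$.

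Write $\langle f\rangle=(m\alpha)^{-1}\int_0^mf\psi$ for the $\psi$-weighted mean of $f$ on $[0,m]$. Direct integration gives

$$\langle r\rangle=p-a\kappa=a-\kappa\lambda(m),\quad \langle1/\rho\rangle=\frac{\log(2\Phi(m))}{m\alpha},\quad\langle x\rangle=\langle1/\rho\rangle-\frac{\lambda(m)}\alpha.\tag{6}$$

The quantities $\kappa,\beta,\langle r\rangle,\langle x\rangle$ increase with $m$, whereas $\langle1/\rho\rangle$ and $\langle1/r\rangle$ decrease. Also $\langle x\rangle\le m/2$, because $\psi$ decreases.

**Proposition 4.2.** *Let $D(x)=(\lambda(x)-\lambda(v+cx))/\psi(x)$ and $\mathcal E=(\eta/\alpha-\delta\langle x\rangle)_+$. Then $D\le1/\rho$, $\mathcal E\le\langle1/\rho\rangle$, and*

$$\eta/\alpha\le\langle D\rangle+\delta\langle x\rangle-\kappa m\delta^2/2,\tag{7}$$

$$w-X\ge\langle v-\delta x-D\rangle\ge\frac{\mathcal E^2}{2(\langle1/r\rangle-2\mathcal E/3)}\ge0.\tag{8}$$

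*Proof.* The bound $D\le\lambda/\psi=1/\rho$ is immediate. Since $t=\delta p-cw$, equation (3) reads

$$\eta=\alpha\langle D\rangle+\delta m/2-(\delta/c)(p-s_0).$$

Now $p-s_0=m/2-\alpha\langle x\rangle\ge\beta m/2$ and $\delta/c\ge\delta+\delta^2$. This gives (7), and hence $\mathcal E\le\langle D_+\rangle\le\langle1/\rho\rangle$. The first inequality in (8) follows from $w-X=v-\eta/\alpha$.

Fix $x\in[0,m]$ and put $n=v-\delta x$. Convexity of $\lambda$ gives $n\ge D$. If $D>0$, then $n>0$, and monotonicity of $r$ gives $D\le(1-e^{-rn})/r$, with $r=r(x)$. Therefore

$$n-D\ge\sum_{j\ge0}\frac{r^{j+1}D^{j+2}}{j+2}\ge\frac{rD^2}2\sum_{j\ge0}\Big(\frac{2rD}3\Big)^j=\frac{D^2}{2(1/r-2D/3)}.$$

Averaging and using the Cauchy–Schwarz inequality, we obtain the second inequality in (8), even with $\langle D_+\rangle$ in place of $\mathcal E$. Proposition 4.2 is proved.

**5. Proof of Proposition 3.1.** Table 1 lists the quantities in (6) at eleven nodes $m_i$. Its last column is an upper bound $R$ for $\langle1/r\rangle$ on $[m_i,\infty)$. It is obtained by rounding up $1/r(0)$ at the first node, and at the others

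$$\frac1{a-\lambda(m_i)}\sum_{j<i}\frac{\lambda(m_j)-\lambda(m_{j+1})}{r(m_j)}.$$

Table 1. Values at the nodes

| $m$ | $\kappa$ | $\langle r\rangle$ | $\langle x\rangle$ | $\langle1/\rho\rangle$ | $R$ |
|---|---|---|---|---|---|
| $0^+$ | 0.5708 | 0.3425 | 0 | 1.2533 | 2.921 |
| 0.25 | 0.6442 | 0.3818 | 0.1230 | 1.1849 | 2.921 |
| 0.5 | 0.7318 | 0.4253 | 0.2411 | 1.1229 | 2.651 |
| 0.75 | 0.8360 | 0.4724 | 0.3528 | 1.0677 | 2.430 |
| 1 | 0.9597 | 0.5219 | 0.4562 | 1.0198 | 2.252 |
| 1.25 | 1.1056 | 0.5721 | 0.5495 | 0.9795 | 2.111 |
| 1.5 | 1.2758 | 0.6208 | 0.6309 | 0.9468 | 2.004 |
| 1.75 | 1.4717 | 0.6656 | 0.6991 | 0.9213 | 1.925 |
| 2 | 1.6931 | 0.7043 | 0.7536 | 0.9024 | 1.869 |
| 2.5 | 2.2041 | 0.7590 | 0.8239 | 0.8804 | 1.808 |
| 3 | 2.7810 | 0.7855 | 0.8551 | 0.8719 | |

By (6), the table and monotonicity between the nodes, for all $m$ we have $p/\kappa=a+\langle r\rangle/\kappa\le1.47$, $p\le a(1+\kappa)$ and $\beta\langle1/\rho\rangle\le0.872$. By (7), $\xi\le\alpha\langle1/\rho\rangle$. Maximizing the right-hand side of (7) over $\delta$ gives $X\le\beta\langle1/\rho\rangle+\alpha m/8$. Consequently

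$$\max(0.57,\ 0.68p,\ 1.25p-1)\le\kappa\le p/a,\qquad X\le1,\qquad\xi\le\min(a,\ 0.7/m).\tag{9}$$

The last bound implies $J\ge0.857$, $M\le1.656$ and $M\le2J$.

*A preliminary case.* From $w\ge X$ and (5) we get $t+\kappa T\le\delta(p-2\kappa J)\le0$. If $T\le-p/(2\kappa)$, Proposition 4.1 therefore applies to $\Gamma=\max(p,2t)+2\kappa(s-1/s)\ge\Gamma_w$. So we assume

$$T>-p/(2\kappa)\ge-0.735.\tag{10}$$

*The basic estimate.* For $y\ge0$ we have $\Gamma_w\le\Gamma_y+2(y-w)_+$. Applying $\sqrt\Delta\le c\Delta/(2z)+z/(2c)$ in (1) gives

$$K_y(s)\le\frac{\delta^2z}{2c}+cL_y-y+\frac{cN_y}{2z}.$$

Let $\hat\Gamma_y$ be obtained from $\Gamma_y$ by using this majorant.

If $m\le3$ and $y\le1$, then $c^2N_y\le1+\frac8{27}p(p+1)\le1+1.75\kappa\le4\kappa$, so $\hat\Gamma_y$ is strictly increasing. If $m>3$, then (5), (9) and (10) give $2\delta J<0.24+0.735$. Hence $c>0.43$ and $c\kappa>1$, so $\Gamma_y$ itself is strictly increasing.

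Write $q(s)=(1-e^{-p^2/2})/s+e^{-p^2/2}\int_0^pe^{-xs}dx$. Jensen's inequality, with $\mathbf Es\le1.656$ and $p\ge a$, gives

$$\mathbf Eq\ge q_0:=J-(J-0.44)e^{-p^2/2}.$$

With $\zeta=\delta/c$, (4) and (5) yield

$$c^{-1}\mathbf E\hat\Gamma_y\le\zeta^2\Big(\frac M2-2\kappa J\Big)-\zeta(y+q_0+4\kappa J)-2c^2y+\delta(1+2c)p+\frac{JN_y}2+2\kappa\xi.$$

Since $\zeta\ge\delta+\delta^2$ and $M/2\le2\kappa J$, we obtain $\mathbf E\Gamma_y\le\mathbf E\hat\Gamma_y\le cF(y)$, where

$$F(y)=-2(y-X)+\frac J2y^2+\delta\,[(3+Jp)y-B_0]-\delta^2(3y+C_0),\tag{11}$$

$$B_0=q_0+2\kappa p-3p+J(4\kappa-p^2),\qquad C_0=2p+q_0+6\kappa J-M/2>0.$$

By Proposition 4.1, it suffices to find $y\ge0$, with $y\le1$ if $m\le3$, such that

$$cF(y)+2(y-w)_+\le0.\tag{12}$$

*Case 1: $\xi\le0$.* By (5) and (10),

$$|\xi|/c+2\delta M<p/(2\kappa).\tag{13}$$

Thus $\xi>-0.735$, $1.25\le J\le1.72$ and $M\ge0.98$.

We first check that $B_0\ge p$. The difference is affine in $J$, so we test the endpoints, using (9).

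- At $J=1.25$ it is at least $q_0-(0.6p-0.11p^2)$. For $p\le1.5$ the bracket is at most $0.653$ and $q_0\ge0.66$. For $p\ge1.5$ the bracket is at most $0.82$ and $q_0\ge0.98$.
- At $J=1.72$ it is at least $\max(0.678p-0.36p^2,\ 0.78p^2+2.6p-6.88)$. The first entry is nonnegative for $p\le1.88$, and the second for $p\ge1.88$.

If $\eta\le0$, take $y=0$. Then $(y-w)_+\le|X|\le\kappa|\xi|\le cp/2$. The left-hand side of (12) is at most $\delta(2|X|-cB_0)\le0$.

If $\eta>0$, then $|\xi|\le\delta p$, so $2\delta M\ge|\xi|/\kappa$. Now (13) gives $|\xi|<p/(2(1+\kappa))<0.4$, whence $J\le1.5$. Since $q_0\ge0.66\ge M/2$ and $2p\ge\kappa J$, we have $C_0\ge7\kappa J$. Take $y=X\le\min(w,1,\kappa p\delta)$. Then

$$F(X)\le\delta(XB_1-B_0),\qquad B_1:=J\kappa p/2+3+Jp-7J/p.$$

From $\kappa\ge1.25p-1$ we get

$$B_0-B_1-q_0\ge(2.5-1.625J)p^2+(4.5J-5)p+7J/p-4J-3.$$

At $J=1.5$ the right-hand side is at least $2\sqrt{1.75\cdot10.5}-9>-0.43$. At $J=1.25$, using $p^2\ge3.8p-3.61$, it is at least $2\sqrt{2.406\cdot8.75}-9.693>-0.52$. Hence $B_0\ge\max(B_1,0)$, and (12) holds.

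*Case 2: $\xi>0$ and $m\le3$.* Now $0.857\le J\le1/a$. Let $m'\le m\le m''$ be consecutive nodes, and mark values at these nodes by one or two primes. Define $\gamma$ by

$$1/\gamma=\beta''\langle1/\rho\rangle'+2(\beta'')^2\big(R'-\tfrac23\langle1/\rho\rangle'\big).$$

Put $\hat X=\beta\mathcal E$, so that $\hat X\le X\le\hat X+\delta\beta\langle x\rangle$. By (8), $w\ge\hat X+Y$ with $Y=\mathcal E^2/(2(R'-2\mathcal E/3))$. If $\mathcal E>0$, then $\beta''<3/4$ implies

$$\hat X+\hat X^2/Y=\beta\mathcal E+2\beta^2(R'-2\mathcal E/3)\le1/\gamma.$$

Therefore $y:=\hat X/(1-\gamma\hat X)$ satisfies $y\le w$, and this is trivially true when $\mathcal E=0$. Also $y\le y_1$, the value corresponding to $\hat X=\beta''\langle1/\rho\rangle'$; Table 2 shows that $y_1<1$. By (11), $F(y)\le-A(y)+B(y)\delta-C(y)\delta^2$, where

$$A(y)=\frac{2\gamma y^2}{1+\gamma y}-\frac{Jy^2}2,\qquad B(y)=(3+Jp)y-B_0+2\beta\langle x\rangle,$$

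$$C(y)=3y+2p+q_0+(6\kappa-1)J.$$

We now remove the dependence on $m$ within the interval. Replace $q_0$ and $C$ by their values at $m'$, and $\beta\langle x\rangle$ by its value at $m''$. Then $B$ increases with $p$, because $Jy+3-2\kappa+2Jp>0$ when $p\ge a\kappa$ and $\kappa<2.8$. After we put $p=a\kappa+\langle r\rangle''$, it decreases with $\kappa$, its derivative being at most $y+3a-2a\kappa-4J<0$. So in $B$ we may use $\kappa=\kappa'$ and $p=a\kappa'+\langle r\rangle''$.

The resulting bound for $F$ is affine in $J$, so only $J=0.857$ and $J=1/a$ need be considered. Table 2 gives $A,B,C$ at $y_1$, with $A,C$ rounded down and $B$ rounded up.

Table 2. Values of $(A,B,C)$ at $y_1$

| $[m',m'']$ | $y_1$ | $\gamma$ | $J=0.857$ | $J=1/a$ |
|---|---|---|---|---|
| [0, 0.25] | 0.868 | 0.88 | 0.43, 2.98, 6.8 | 0.28, 2.53, 7.8 |
| [0.25, 0.5] | 0.830 | 0.79 | 0.36, 2.95, 7.3 | 0.22, 2.45, 8.5 |
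| [0.5, 0.75] | 0.843 | 0.77 | 0.35, 3.08, 8.0 | 0.21, 2.56, 9.5 |
| [0.75, 1] | 0.855 | 0.74 | 0.35, 3.17, 8.9 | 0.20, 2.62, 10.7 |
| [1, 1.25] | 0.866 | 0.71 | 0.33, 3.19, 9.9 | 0.19, 2.61, 12.0 |
| [1.25, 1.5] | 0.878 | 0.68 | 0.32, 3.10, 11.0 | 0.17, 2.50, 13.5 |
| [1.5, 1.75] | 0.890 | 0.65 | 0.31, 2.86, 12.3 | 0.15, 2.26, 15.3 |
| [1.75, 2] | 0.903 | 0.62 | 0.29, 2.42, 13.8 | 0.13, 1.84, 17.3 |
| [2, 2.5] | 0.942 | 0.55 | 0.26, 2.06, 15.5 | 0.08, 1.58, 19.5 |
| [2.5, 3] | 0.965 | 0.51 | 0.23, −0.17, 19.2 | 0.05, −0.50, 24.4 |

In every entry $A(y_1)>0$ and $B(y_1)_+^2<4A(y_1)C(y_1)$. In every entry one also has $B(0)<-0.2$ and $\gamma C(0)>3$. The last two facts imply that $B(y)_+/y$ is nondecreasing and that

$$\frac{A(y)C(y)}{y^2}=2\gamma\,\frac{C(0)+3y}{1+\gamma y}-\frac J2C(y)$$

is decreasing. Hence $A\ge0$ and $B_+^2\le4AC$ throughout $[0,y_1]$. This gives $F(y)\le0$, and (12) holds.

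*Case 3: $\xi>0$ and $m>3$.* Here $v\ge w\ge0$, $p>3$ and $\langle x\rangle\le\langle1/\rho\rangle\le0.872$. Take $y=\min(w,4/3)$. Since $\lambda(v+cx)\ge\lambda(v+x)$,

$$\langle v-D\rangle\ge\frac1{m\alpha}\int_0^v(v-x)\,[\psi(x)-\psi(x+m)]\,dx\ge\frac{0.2623-0.0067}a\,y^2\ge0.32y^2.$$

We have used $m\alpha\le a$, $\psi(3)/2<0.0067$, and the fact that

$$y^{-2}\int_0^y(y-x)\psi(x)\,dx=y^{-2}\big(ay-\log(2\Phi(y))\big)$$

decreases in $y$ and exceeds $0.2623$ at $y=4/3$.

If $w\le4/3$, then (8) gives

$$y-X\ge0.32y^2-0.872\,\delta.\tag{14}$$

This also holds if $w>4/3$ and $\kappa\le7$, because (7) then gives $X\le0.763+0.872\,\delta$. Under (14), the bounds $J\le1.254$, $q_0\ge0.98J$ and $\kappa\ge1.25p-1$ yield

$$F(y)\le\delta\,\big[5.75+5p-2.5p^2+J(p^2-\tfrac{11}3p+3.02)\big]\le\delta\,(9.54+0.41p-1.24p^2)\le0.$$

There remains the situation $w>4/3$, $\kappa>7$. Then $p>m=(1+\kappa)(a-\lambda(m))>6.3$, so $\xi<0.112$ and $1/a\le M\le1.37$. This time use $\sqrt\Delta\le(\Delta+1)/2$ in (1), with $y=4/3$ and $L_y\le-y+\delta(4y+3p)$. By (4),

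$$\begin{aligned}\mathbf EK_y&\le\tfrac{19}{18}-\tfrac73M+\tfrac12\xi M+\delta\,\big[M(\tfrac{16}3+3p)+p^2+\tfrac43p\big]\\&\le-1.868+\eta+\delta\,(p^2+5.45p+7.31).\end{aligned}$$

Moreover $2\kappa T\le2\kappa\eta-2\kappa p\delta$, and (7) gives $(1+2\kappa)\eta\le2\eta/\alpha\le1.744(1+\delta)$. Therefore

$$\mathbf E\Gamma_y\le-0.124+\delta\,(9.06+7.45p-1.5p^2)<0.$$

Since $\Gamma_y\ge\Gamma_w$ and $\Gamma_y$ is strictly increasing, Proposition 4.1 applies directly. Proposition 3.1 is proved.
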